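Claude

*Autonomous unpublished manuscript*

AMS subject classifications (2020). Primary 90C47, 90C60; Secondary 91A65, 68Q17.

# ON THE COMPLEXITY OF MULTILEVEL MINIMAX PROBLEMS AND HIERARCHICAL GAMES WITH STRONGLY CONVEX LEVELS

**1.** We study the multilevel minimax problem

$$\operatorname*{opt}_{x_1\in E_{n_1}}\ \cdots\ \operatorname*{opt}_{x_k\in E_{n_k}}F(x_1,\dots,x_k).\tag{1}$$

The spaces $E_{n_i}$ are Euclidean. The $i$th operation is a minimum if $\sigma_i=1$ and a maximum if $\sigma_i=-1$. The signs are fixed but arbitrary; in particular, they may alternate.

Put $V_k=F$ and $V_{i-1}=\operatorname{opt}_{x_i}V_i$, and write $\partial_i$ for differentiation in $x_i$. We say that $F\in\mathcal F(k,\kappa)$ if all the $V_i$ are twice continuously differentiable and satisfy everywhere

$$\sigma_i\partial_i^2V_i\succeq I,\qquad\|\nabla^2V_i\|\le\kappa.\tag{2}$$

Each player then has a unique best response $r_i(x_1,\dots,x_{i-1})$, and (1) has a unique solution $x_*$.

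For $k=2$, Gračev and Evtušenko [1] used Tihonov's theory [2] to replace the order of moves by a separation of time scales. They stated local convergence under a local form of (2); see also [3], [4]. For $k$ players their scheme becomes

$$x_i^{s+1}=x_i^s-\alpha\varepsilon^{k-i}\sigma_i\,\partial_iF(x^s),\qquad i=1,\dots,k.\tag{3}$$

The following is a quantitative form of the classical principle of [2] and [5].

**Theorem 1.** *Let $F\in\mathcal F(k,\kappa)$, $0<\alpha\le1/\kappa$ and $0<\varepsilon\le(10\kappa)^{-3}$. Then, from any initial point,*

$$|x^s-x_*|\le(100\kappa)^{2k}(1-\alpha\varepsilon^{k-1}/2)^s\,|x^0-x_*|.$$

The resulting cost is exponential in $k$. The difficulty caused by fast and slow variables was already noted in [1], and second derivatives have been used to remove the separation of scales in continuous time [6]. We show that the exponential cost belongs to the problem itself.

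Let $N(k,\kappa)$ be the least number of evaluations of $(F,\nabla F)$ with which a deterministic method can guarantee $|x-x_*|\le1/2$, in all dimensions and for all $F\in\mathcal F(k,\kappa)$ with $|x_*|\le1$. Below, $c$, $C$ and $\kappa_0$ are positive absolute constants.

**Theorem 2.** *For all $k\ge1$ and $\kappa\ge\kappa_0$,*

$$\frac{(c\sqrt\kappa)^k}{\ln\kappa}\le N(k,\kappa)\le(C\sqrt\kappa\,\ln\kappa)^k.$$

Thus the complexities of the levels multiply. The exponent $k/2$ extends the results for minimization [7], [8] and for convex–concave saddle points [9], [10].

The lower bound uses quadratic functions of exponentially many variables, which Newton's method would solve in one step. The next theorem applies to methods of every order in polynomial dimension. A *local query* at $x$ returns the germ of $F$ at $x$, and hence all its derivatives. Computation between queries is unrestricted.

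**Theorem 3.** *Let $k\ge1$, $\kappa\ge\kappa_0$ and $n_1=\dots=n_k=n\ge k\kappa^3$. For every randomized method making fewer than $\kappa^{k/28}$ local queries, there is a $C^\infty$ function $F\in\mathcal F(k,\kappa)$ with $|x_*|=1$ on which the output satisfies $|x-x_*|>1/2$ with probability at least $9/10$. Moreover:*

a) *each response $r_i$, $i\ge2$, depends only on $x_{i-1}$ and has Lipschitz constant at most $1/2$;*

b) *near $x_*$, the function $F$ is a sum of functions of the separate moves, so its Hessian there has condition number at most $\kappa$.*

Consequently (3) is optimal on $\mathcal F(k,\kappa)$ among all local methods, up to the constant in the exponent. Note that (2) imposes convexity only on the reduced functions $V_i$. It also places no bound on third derivatives, and those of our examples grow exponentially with $k$.

Exponential lower bounds for continuous local search are known without convexity [11]. Discrete problems with nested unique solutions are treated in [12], and a different nondegeneracy condition in [13]. To our knowledge, the dependence on the number of levels under (2) had not been determined. We use recursively the device of inserting a follower's chain between two coordinates of the leader [14], [15], together with the flat zones and random frames of [16], [17]. The additional ingredient in Theorem 3 is a term that conceals the leader's gradient but vanishes whenever the follower plays optimally.

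**2.** When the players have separate costs, an obstacle arises even for explicitly given polynomials. Let the players choose real numbers $x_1,\dots,x_k$ in turn, player $i$ minimizing a smooth cost $f_i(x_1,\dots,x_k)$. Define the reduced costs by backward induction: $\Phi_i(x_1,\dots,x_i)$ is the value of $f_i$ when each later player $j$ minimizes $\Phi_j$ over $x_j$.

Call the game *regular* if $\partial_i^2\Phi_i\ge1$ everywhere, for every $i$. A regular game has a unique solution $x_*$, characterized by

$$\partial_i\Phi_i=0,\qquad i=1,\dots,k.\tag{4}$$

The two-level methods in the second part of [1] are built on these derivatives. A gradient method for more levels is given in [18], and chains of successive responses are treated in [19]. If $f_i=\sigma_iF$, then (4) is equivalent to $\nabla F=0$. If the costs are quadratic, backward induction reduces to linear algebra. Cubic costs behave very differently.

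**Theorem 4.** *For games promised to be regular, whose costs are polynomials of degree at most three with integer coefficients, deciding whether $x_*=0$ is PSPACE-complete. Hardness persists when the coefficients are $O(k)$ and all of the following hold:*

a) *every $\Phi_i$ is a quadratic polynomial in $x_i$, for every history;*

b) *the optimal continuation after $x_1=0$ is $x_2=\dots=x_k=0$;*

c) *$\Phi_1(x_1)=x_1^2-2\theta x_1$, with $\theta\in\{0,1\}$.*

Here $k$ is part of the input. Unless P = PSPACE, no polynomial-time algorithm finds the first move to within $1/3$. Nor can one approximate the leader's derivative to that accuracy, even when the exact responses of all followers are supplied. Unless NP = PSPACE, optimality in regular games has no certificates that can be checked in polynomial time.

The hardness results of [20], [21] allow constraints and nonconvex reduced problems. In Theorem 4 each player minimizes a convex parabola on the line. The hardness comes from the ability of a player to differentiate the response of later players.

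**Example.** Let $P(v)=a+bv+cv^2$ with $c<1$. Let three players choose $\lambda,v,y$, in this order, with costs

$$v^2,\qquad v^2+\lambda v-y,\qquad y^2-2yP(v).$$

The solution is $\lambda=P'(0)$, $v=0$, $y=P(0)$.

We iterate this mechanism, using the arithmetization of quantified formulas due to Shamir and Shen [22]. A related description of polynomial space by circuits with summation gates is due to Poizat [23].

**3.** We prove Theorem 1 and the upper bound in Theorem 2. Put

$$M=100\kappa,\qquad d_i=|x_i-r_i(x_1,\dots,x_{i-1})|,\qquad D_i=\max_{j\ge i}M^{j-i}d_j,\qquad D_{k+1}=0.$$

By (2), each $r_j$ is $\kappa$-Lipschitz and $|\partial_iV_i|\le\kappa d_i$. The envelope formula gives $|\partial_iV_j-\partial_iV_{j-1}|\le\kappa d_j$ for $i<j$. Summing over $j$, we obtain

$$|\partial_iF-\partial_iV_i|\le2\kappa D_{i+1},\qquad|\partial_iF|\le2\kappa D_i.\tag{5}$$

Also, $d_i\le(1+\kappa)|x-x_*|$ and $|x-x_*|\le\sum_i(1+\kappa)^{k-i}d_i$. Hence

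$$M^{-k}D_1\le|x-x_*|\le M^kD_1.\tag{6}$$

Let $\eta_i=\alpha\varepsilon^{k-i}$. A gradient step of length $\eta_i$ on $\sigma_iV_i$ contracts the distance to its minimizer by the factor $1-\eta_i$. Thus one step of (3) gives

$$d_i^+\le(1-\eta_i)d_i+2\kappa\eta_iD_{i+1}+2\kappa^2\sum_{l<i}\eta_lD_l.$$

Since $D_l\le M^{1-l}D_1$ and $\varepsilon M\le1/(10\kappa^2)$,

$$M^{i-1}d_i^+\le\Big(1-\eta_i+\frac{\eta_i}{50}+\frac{2\eta_i}{9}\Big)D_1\le(1-\eta_1/2)D_1.$$

Together with (6), this proves Theorem 1.

For acceleration we use the following consequence of [24, Proposition 2]. Apply Nesterov's method, with momentum coefficients $(s-1)/(s+2)$, to a $1$-strongly convex function with $\kappa$-Lipschitz gradient. If the gradient errors are at most $\zeta$, then

$$|z_s-z_*|\le\frac{2\sqrt\kappa}{s+1}\Big(|z_0-z_*|+\frac{s(s+1)\zeta}{\kappa}\Big).\tag{7}$$

By downward induction we construct a procedure $\mathcal A_i$ that changes only $x_i,\dots,x_k$ and turns a bound $D_i\le\delta$ into $D_i\le\delta/2$.

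Suppose first that $d_j\le M^2\delta$ for all $j>i$. For $j=k,k-1,\dots,i+1$ in turn, $O(\ln M)$ calls of $\mathcal A_j$ give $D_j\le\delta/(2M)$, because $D_j=\max(d_j,MD_{j+1})$. Call this a *restoration*.

The procedure $\mathcal A_i$ makes $\lceil8\sqrt\kappa\rceil$ accelerated steps on $\sigma_iV_i$, using $\sigma_i\partial_iF$ as the gradient. It performs a restoration before each evaluation and at the end. By (5), the gradient errors are at most $\delta/100$. By (7), every move of $x_i$ has length at most $24\sqrt\kappa\,\delta$, so the hypothesis of the next restoration holds. At the end (7) gives $d_i\le\delta/2$, and hence $D_i\le\delta/2$.

The cost $N_i$ of $\mathcal A_i$ satisfies

$$N_i\le C\sqrt\kappa\Big(1+\ln M\sum_{j>i}N_j\Big).$$

Starting at $x=0$, perform a restoration of all levels with $\delta=1$, and then call $\mathcal A_1$ another $O(k\ln M)$ times. By (6) this gives $|x-x_*|\le1/2$. The recurrence yields the stated upper bound.

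**4.** Both lower bounds use the same tree. Let $B$ be a large even integer. The root $o$ is on level $1$, and each node $\nu$ on a level $i<k$ has children $\nu2,\dots,\nu B$. Every node carries coordinates $u^\nu=(u_1^\nu,\dots,u_B^\nu)$. Order all coordinates by the recursive rule

$$L(\nu)=\big(u_1^\nu,\ L(\nu2),\ u_2^\nu,\ \dots,\ L(\nu B),\ u_B^\nu\big),\tag{8}$$

omitting the sublists on level $k$. There are at most $B^{k-1}$ nodes. The root coordinates $u_j^o$ with $j>B/2$ occupy positions greater than $(B/2)^k$.

To finish Theorem 2, let $A=I+2B^2\Delta$, where $\Delta$ is the Laplacian of the path on $B$ vertices. Let $e_j$ denote the coordinate vectors. The vector $w=A^{-1}e_1$ is nonnegative and satisfies

$$\sum_jw_j=1,\qquad2B^2(w_{j-1}-w_j)=\sum_{l\ge j}w_l.$$

Therefore $1/(2B)\le w_j\le3/(2B)$. Put $\beta^2=2B^2/w_B$. Let $f^o$ be a positive multiple of $e_1$, and for $\nu$ on level $i<k$ put

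$$f^{\nu j}=\beta\,(u_{j-1}^\nu e_1+\sigma_i\sigma_{i+1}u_j^\nu e_B).$$

Player $i$ controls the coordinates on level $i$, and the payoff is

$$Q=\frac12\sum_i\sigma_i\sum_{\nu\text{ on level }i}(u^\nu-A^{-1}f^\nu)^\top A\,(u^\nu-A^{-1}f^\nu).$$

Here $V_i$ is the sum over the first $i$ levels. Its Hessian has entries $O(B^2)$, with boundedly many nonzero entries in each row. Thus (2) holds for some $B$ of order $\sqrt\kappa$. Choose $f^o$ so that the solution has norm one. The responses $r_2,\dots,r_k$ are linear and $\kappa$-Lipschitz, so the root part of the solution, a multiple of $w$, has norm at least $(1+\kappa)^{-k}$.

For $i<k$, the product $u_{j-1}^\nu u_j^\nu$ receives the coefficient $-2\sigma_iB^2$ from $\nu$ and the coefficient $\sigma_i\beta^2w_B$ from $\nu j$. These cancel. Hence the Hessian of $Q$ is tridiagonal in the order (8), and only the first coordinate occurs in its linear part.

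Embed each level isometrically in a space of sufficiently large dimension, adding $\sigma_i|\cdot|^2/2$ on the orthogonal complement. Given a deterministic method, choose the direction of the $t$th coordinate just after the $t$th query, orthogonal to all queries and directions so far. By tridiagonality, the $t$th answer depends only on the first $t$ directions, so the choices are consistent.

Count the output as a final query. After fewer than $(B/2)^k$ evaluations it has $u_j^o=0$ for all $j>B/2$, so its error is at least $(1+\kappa)^{-k}/5$. On the other hand, the class is invariant under $F(x)\mapsto4F(x'+x/2)$. Thus $O(k\ln\kappa)$ repetitions of a method that halves the error achieve a smaller error than this. It follows that $N(k,\kappa)\ge(B/2)^k/O(k\ln\kappa)$, which proves Theorem 2.

**5.** We now construct the functions for Theorem 3. Let $B$ be the largest even integer with $B^{27}\le\kappa$. All constants in $O(\cdot)$ are absolute, and derivatives are measured in operator norm.

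Fix an even $C^\infty$ function $\chi$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Fix an even convex $C^\infty$ function $h_0$, equal to $0$ on $[-4,4]$, with $h_0'=1$ on $[5,\infty)$. Put $h=B^3h_0$ and

$$H(u)=-40B^2u_1+\sum_{j=2}^Bh(u_{j-1}-u_j),\qquad\pi_j(u)=\prod_{l\ge j}\chi(u_l).$$

The function $H$ is convex, $H(0)=0$, and its first two derivatives are $O(B^4)$. Those of $\pi_j$ are $O(B)$.

The minimizer $u^*$ of $|u|^2/2+H(u)$ has norm at most $40B^2$. Summing its stationarity equations gives

$$\sum_ju_j^*=40B^2,\qquad|h'(u_{j-1}^*-u_j^*)|=\Big|\sum_{l\ge j}u_l^*\Big|\le40B^{5/2}<B^3.$$

Neighboring coordinates therefore differ by less than $5$, and

$$35B\le u_j^*\le45B.\tag{9}$$

Give each node a center $p_\nu\in E_n$ and an orthonormal frame $a_1^\nu,\dots,a_B^\nu$. We take $p_o=0$, and $|p_\nu|=B^6$ for the other nodes. Let $Z_\nu$ be the closed ball of radius $4B^5$ about $p_\nu$. For $\xi\in E_n$ define

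$$u_j^\nu=\langle a_j^\nu,\xi-p_\nu\rangle,\qquad b_\nu=\chi\Big(\frac{|\xi-p_\nu|}{B^5}\Big),\qquad\hat b_\nu=\chi\Big(\frac{|\xi-p_\nu|}{2B^5}\Big).$$

With $\tau=B^{-22}$, put

$$\gamma_{\nu j}=b_\nu\,[h(u_{j-1}^\nu)-h(u_{j-1}^\nu-u_j^\nu)]\,\pi_j(u^\nu/\tau),\qquad\psi_\nu=b_\nu\,[1-\chi(u_B^\nu)],$$

and let $\omega(\xi)=\chi(|\xi|/B^7)\,\xi$. In the next three formulas $\nu$ runs over level $i$ and $j$ over $2,\dots,B$:

$$T_{i+1}(\xi)=\sum_{\nu,j}\hat b_\nu\,[\pi_j(u^\nu)-\pi_{j-1}(u^\nu)]\,p_{\nu j},$$

$$g_i(\xi,T)=\tfrac12|\xi|^2+\sum_\nu b_\nu H(u^\nu)-\langle\omega(\xi),T\rangle,$$

$$\Gamma_i(\xi,\xi')=\sum_{\nu,j}\gamma_{\nu j}(\xi)\,[1-\psi_{\nu j}(\xi')].$$

Set $T_1=0$ and $\Gamma_k=0$. Finally, let $s_i=B^{-9(i-1)}/|u^*|$, $\xi_i=x_i/s_i$, and

$$F(x)=2\sum_{i=1}^k\sigma_is_i^2\big[g_i(\xi_i,T_i(\xi_{i-1}))+\Gamma_i(\xi_i,\xi_{i+1})\big].\tag{10}$$

The map $T_{i+1}$ directs the next player to a child node. The term $\Gamma_i$ conceals a link of $H$ until that player reaches the end of the child's chain.

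**Lemma 1.** *If the balls $Z_\nu$ on each level are disjoint, then $F\in\mathcal F(k,\kappa)$, properties* a) *and* b) *of Theorem 3 hold, and $x_*=(s_1\sum_ju_j^*a_j^o,0,\dots,0)$.*

*Proof.* The weights in $T_{i+1}$ are nonnegative and sum to at most one. Thus $|T_{i+1}|\le B^6$, and the first two derivatives of $T_{i+1}$ are $O(B^8)$.

The product rule gives $\nabla^2(b_\nu H)\succeq-O(1/B)I$. Also $|\omega|\le2B^7$, $D\omega=O(1)$ and $D^2\omega=O(B^{-7})$. Therefore

$$\nabla_\xi^2g_i\succeq(1-O(1/B))I\qquad\text{for }|T|<2B^6.$$

Define, downward in $i$,

$$G_i(\xi,T)=g_i(\xi,T)+\sigma_i\sigma_{i+1}B^{-18}\varphi_{i+1}(T_{i+1}(\xi)),\qquad\varphi_i(T)=\min_\xi G_i(\xi,T),$$

with $G_k=g_k$. Suppose $\nabla_\xi^2G_i\succeq I/2$. Then the minimizer $\xi_i^*(T)$ is smooth with derivative $O(1)$, and

$$\nabla\varphi_i=-\omega(\xi_i^*)=O(B^7),\qquad\nabla^2\varphi_i=O(1).$$

Hence $\nabla^2(\varphi_i\circ T_i)=O(B^{16})$, and $\nabla_\xi^2G_{i-1}\succeq(1-O(1/B))I$. The induction closes with constants independent of $i$.

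For $\nu$ on level $i$, put $q_\nu=p_\nu+\sum_ju_j^*a_j^\nu$. By (9), near $q_\nu$ we have $b_\nu=\psi_\nu=1$, $T_{i+1}=0$ and $\Gamma_i=0$. There $G_i(\xi,p_\nu)$ equals $|\xi-p_\nu|^2/2+H(u^\nu)$ up to a constant. By convexity,

$$\xi_i^*(p_\nu)=q_\nu.\tag{11}$$

On the support of $\gamma_{\nu j}$ we have $\hat b_\nu=1$, $|u_{j-1}^\nu|\ge2$, and $|u_l^\nu|\le2\tau$ for $l\ge j$. So these supports are disjoint, and $T_{i+1}=p_{\nu j}$ on the corresponding one. By (11), for every $\xi$,

$$\Gamma_i(\xi,\cdot)\ \text{ vanishes near }\ \xi_{i+1}^*(T_{i+1}(\xi)).\tag{12}$$

Since $|h'|\le B^3$, we also have

$$|\gamma_{\nu j}|\le2B^3\tau,\qquad\nabla\gamma_{\nu j}=O(B^4),\qquad\nabla^2\gamma_{\nu j}=O(B^4/\tau).\tag{13}$$

The first two derivatives of $\psi_\nu$ are $O(1)$.

We claim that

$$\tfrac12V_i=\sum_{l\le i}\sigma_ls_l^2g_l+\sum_{l<i}\sigma_ls_l^2\Gamma_l+\sigma_{i+1}s_{i+1}^2\,\varphi_{i+1}(T_{i+1}(\xi_i)),\tag{14}$$

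the last term being absent for $i=k$. This holds for $i=k$. If it holds for $i$, the part of $V_i$ depending on $\xi_i$ is

$$2\sigma_is_i^2\big[G_i(\xi_i,T_i)+\sigma_{i-1}\sigma_iB^{18}\Gamma_{i-1}(\xi_{i-1},\xi_i)\big],$$

without the second term when $i=1$. By (13), that term has Hessian $O(B^{21}\tau)=O(1/B)$ in $\xi_i$. Hence $\sigma_i\partial_i^2V_i\succeq I$. By (12), it changes neither the minimizer nor the minimum of the bracket. This proves (14) for $i-1$.

The Hessian of (14) in $x$ is block tridiagonal, and the preceding estimates bound each block by $O(B^{26})$. Thus (2) holds. For $i\ge2$ the response is

$$r_i=s_i\,\xi_i^*(T_i(x_{i-1}/s_{i-1})),$$

with Lipschitz constant $O(B^{-9}B^8)\le1/2$.

Finally, the first player chooses $\xi_1=q_o$ by (11), and then $T_2=0$. On every later level the origin lies outside all the balls, so $\xi_i^*(0)=0$ and $T_{i+1}(0)=0$. This identifies $x_*$. All the $T_i$ and $\Gamma_i$ vanish near it, which gives b). ∎

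**6.** Choose the nonroot centers and the frames independently and uniformly. In the list (8), replace each $u_j^\nu$ by $a_j^\nu$ and insert $p_\nu$ immediately before $a_1^\nu$. Denote the result by $v_0=p_o,v_1,v_2,\dots$. It has at most $2B^k$ entries.

For $\nu$ on level $i$, say that $x$ *misses* $p_\nu$ if $\xi_i\notin Z_\nu$. Say that $x$ misses $a_j^\nu$ if $\xi_i\notin Z_\nu$ or $|u_j^\nu(\xi_i)|<\tau$.

Define $F^t$ by (10) with the following changes. Replace each frame vector of index greater than $t$ by zero. For each center $p_\nu$ of index greater than $t$, replace $p_\nu$, $b_\nu$ and $\hat b_\nu$ by zero. Thus $F^t$ depends only on $v_1,\dots,v_t$.

**Lemma 2.** *If $t\ge1$ and $x$ misses $v_s$ for all $s\ge t$, then $F=F^t$ near $x$.*

*Proof.* We compare the summands belonging to a node $\nu$ on level $i$. If $\xi_i\notin Z_\nu$, they vanish near $x$ in both formulas. Otherwise $p_\nu$ has index less than $t$. If the same is true of the whole frame of $\nu$, these summands are unchanged.

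In the remaining case, let $a_j^\nu$ be the first frame vector of index at least $t$. Near $x$, in both formulas, $|u_l^\nu|<\tau$ for all $l\ge j$, so the corresponding factors $\chi$ equal one. The terms numbered $l>j$ in $H$, $T_{i+1}$ and $\Gamma_i$ vanish. The terms numbered $l<j$ involve only vectors of index less than $t$. The $j$th term of $T_{i+1}$, if present, also involves $p_{\nu j}$. This vector directly follows $a_{j-1}^\nu$, so its index is at most $t$.

It remains to compare the $j$th terms of $b_\nu H$ and $\Gamma_i$, the linear term of $H$ being counted as its first. If $a_j^\nu=v_t$, they are unchanged. Otherwise the predecessor of $a_j^\nu$ has index at least $t$. That predecessor is then neither $p_\nu$ nor $a_{j-1}^\nu$, so it is $a_B^{\nu j}$. Since $x$ misses it, $\psi_{\nu j}=0$ near $x$ in both formulas. The two terms therefore sum to $b_\nu h(u_{j-1}^\nu)$ in both. ∎

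Take a method making fewer than $\kappa^{k/28}\le(B/2)^k$ queries, and count its output as a final query. Run it with the $t$th query $x^t$ answered from $F^t$. Then $x^t$ depends only on its random seed and on $v_1,\dots,v_{t-1}$.

We use the spherical cap bound $\Pr(\langle a,w\rangle\ge\delta)\le e^{-m\delta^2/2}$, where $w$ is a unit vector and $a$ is uniform on the unit sphere of $E_m$. Fix $s\ge t$, and condition on the seed and on $v_1,\dots,v_{s-1}$.

If $v_s$ is a center, then $x^t$ fails to miss it with probability at most $e^{-n/8}$. If $v_s$ is a frame vector, it is uniform on the unit sphere of a subspace of dimension at least $n-B$, and its center is already fixed. The failure probability is then at most

$$2\exp\big(-(n-B)B^{-54}/32\big).$$

Two given balls on one level meet with probability at most $e^{-n/8}$.

Since $n\ge kB^{81}$, each of these probabilities is at most $e^{-kB}$. There are at most $5B^{2k}$ events. Hence, with probability at least $9/10$, none occurs. In that case Lemma 1 applies, and by Lemma 2 the run coincides with the run on $F$.

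The output then misses $a_j^o$ for every $j>B/2$. Either its component $\xi_1$ lies outside $Z_o$, or (9) gives

$$|\xi_1-q_o|\ge34B\sqrt{B/2}>|u^*|/2.$$

In both cases $|x-x_*|>1/2$, while $|x_*|=1$. Averaging over the choices with disjoint balls gives a single function with the required failure probability. Theorem 3 is proved.

**7.** We turn to hardness in Theorem 4. A *block* is a sequence of players whose costs are polynomials of degree at most three in their moves and in some real inputs $z$. We require that, for all inputs and histories, each reduced cost be quadratic in its player's move, with second derivative at least one.

A block *computes* $P(z)$ if a designated move $y$ equals $P(z)$ under optimal play. It is *quiet* if optimal play at $z=0$ is zero. A *gate* is a player with move $y$ and cost $y^2-2yq$, where $q$ is a polynomial of degree at most two, without constant term, in the inputs and earlier moves. A gate always responds with $y=q$.

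Let there be at most $m$ inputs, and put $\ell(t)=|t|+|1-t|$. We shall work with polynomials of degree at most two in each variable that satisfy

$$|P(z)|\le3\prod_l\ell(z_l)^2.\tag{15}$$

**Lemma 3.** *Suppose a quiet block computes such a polynomial. Write $P=a+bz_1+cz_1^2$, where $a,b,c$ depend on the other inputs $z'$, and suppose that they vanish at $z'=0$. Adding $O(m)$ players gives a quiet block with inputs $z'$, three of whose moves compute $a$, $b$ and $c$.*

*Proof.* Suppressing $z'$, we have $c=2[P(0)+P(1)-2P(1/2)]$. Moreover,

$$\ell(t)^2\le(1+2|t|)^2\le(1+1/m)(1+4mt^2).$$

Thus (15) gives $|c|\le K/2$, where

$$K(z')=132\prod_{l\ne1}(1+4mz_l^2).$$

The product minus one is computed by $O(m)$ gates, so $K$ is an affine function of the last of them.

Place four new players $\mu,u,\lambda,v$ first, in this order. Follow them by a gate $z_1=u+v$, the given block, the gates for $K$, and a gate $w=Kv$. The costs of $\mu,u,\lambda,v$ are, respectively,

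$$u^2,\qquad u^2+2\mu u-\lambda,\qquad9w^2,\qquad Kv^2+\lambda v-y.$$

The reduced costs in the given block are unaffected. The gates for $K$ move after $v$, so $K$ takes its intended value in the four new reduced costs, whatever the history.

Up to a term independent of $v$, the reduced cost of $v$ is

$$(K-c)v^2+(\lambda-b-2cu)v.$$

Its second derivative is at least $K$, and its minimizer is $v=(b+2cu-\lambda)/(2(K-c))$. The reduced cost of $\lambda$ is therefore

$$\frac{9K^2}{4(K-c)^2}\,(\lambda-b-2cu)^2,$$

with leading coefficient at least one. Hence $\lambda=b+2cu$ and $v=0$. The reduced cost of $u$ is $u^2+2(\mu-c)u-b$, so $u=c-\mu$. That of $\mu$ is $(\mu-c)^2$.

Optimal play consequently has $u=v=0$, $\mu=c$, $\lambda=b$ and $y=a$. At $z'=0$ these moves vanish, the given block receives zero inputs, and every gate plays zero. ∎

The lemma provides both $P_0=P|_{z_1=0}=a$ and $P_1=P|_{z_1=1}=a+b+c$ from a single copy of the block. One further gate computes any of

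$$(1-z_1)P_0+z_1P_1,\qquad P_0P_1,\qquad P_0+P_1-P_0P_1,\qquad P_1.\tag{16}$$

In the first expression $z_1$ is a fresh input. This operation, *linearization*, preserves the values at Boolean points. The second and third expressions implement the quantifiers $\forall$ and $\exists$. The same operations apply to any input.

Take a closed quantified Boolean formula in conjunctive normal form, each clause having at most three literals on distinct variables. Deciding its truth value $\theta$ is PSPACE-complete [25]. Introduce two more variables $t_1,t_2$, and begin with a gate computing $t_1t_2$.

For each clause, multiply the output by the multilinear indicator of that clause, using at most three gates, and then linearize in every variable. Next eliminate the quantifiers by (16), starting with the innermost, and linearize in every remaining variable after each elimination.

We check the hypotheses of Lemma 3. After each full linearization, the polynomial is multilinear with values $0,1$ at Boolean points. By interpolation its absolute value is at most $\prod_l\ell(z_l)$. A multiplication or a quantifier then produces degree at most two in each variable and the bound (15). Linearization preserves both properties, since $\ell\ge1$ and $\ell(0)=\ell(1)=1$. Finally, all these operations preserve divisibility by $t_1t_2$. Whichever variable is treated, its coefficients $a,b,c$ are therefore divisible by one of $t_1,t_2$, and so vanish at $z'=0$.

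The resulting quiet block has polynomial size and computes $\theta t_1t_2$. The last operation in (16), applied to $t_2$, gives a quiet block computing $y=\theta t_1$. Put in front of it a player who chooses $x_1=t_1$ with cost $x_1^2-2y$. The game is regular and has properties a)–c). Its coefficients are integers of size $O(k)$, and $x_*=0$ exactly when the formula is false. Since PSPACE is closed under complement, hardness follows.

**8.** It remains to decide in polynomial space whether $x_*=0$. Define polynomials, downward in $i$, by

$$R_i=\det\frac{\partial(f_i,R_{i+1},\dots,R_k)}{\partial(x_i,\dots,x_k)},\qquad J_i=\det\frac{\partial(R_{i+1},\dots,R_k)}{\partial(x_{i+1},\dots,x_k)},\qquad J_k=1.$$

We claim that the real set $S_i=\{R_{i+1}=\dots=R_k=0\}$ consists exactly of the plays in which all players after $i$ respond optimally, and that $J_i\ne0$ on $S_i$.

This is trivial for $i=k$. If it holds for $i$, implicit differentiation and Schur's determinant formula give

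$$R_i=J_i\,\partial_i\Phi_i\quad\text{on }S_i,\qquad J_{i-1}=J_i^2\,\partial_i^2\Phi_i\quad\text{on }S_{i-1}.$$

By regularity, the claim holds for $i-1$. Hence $x_*=0$ if and only if $R_i(0)=0$ for every $i$.

Let $L$ be the input length. The recursion bounds the degrees of the $R_i$, and the bit lengths of their coefficients, by $2^kL^{O(1)}$. Their full coefficient tables therefore have $2^{L^{O(1)}}$ bits.

Expand each determinant over permutations. The tables are then produced in polynomially many stages. Each stage differentiates polynomials, multiplies them in pairs, or adds lists of them, and can be performed in space logarithmic in the table size. To compose the stages, recompute each required bit on demand. The recursion has polynomial depth and uses polynomial space at each level. This completes the proof of Theorem 4.
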